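# Nearly Tight Bounds for High Accuracy Terminal Embeddings of $L^1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ostrovsky and Rabani base their approximation schemes for $k$-clustering on maps into a low dimensional Hamming cube that preserve a bounded range of distances. Such a map is a *terminal embedding* if it preserves the distances in that range from $n$ data points to every point of the ambient space, and hence to every possible cluster center. We ask how small its dimension can be.

Let $\delta$ be the relative error, and let $R$ be the ratio between the ends of the range. We show that $O(R\delta^{-3}\log(n/\delta))$ bits suffice for the cube and for $\mathbb{R}^d$ with $L^1$ or $L^2$ distance, whatever the value of $d$. We also show that $O(n\delta^{-2}\log(n/\delta))$ real coordinates suffice to preserve $L^1$ distances to the data points at all scales.

Our main result is a lower bound for arbitrary maps from the cube into $L^1$. Suppose that $\delta$ is below an absolute constant, $\delta\le 1/(32\log n)$, $n\ge 20\log^2(1/\delta)$, and $R\ge 8$. Then the dimension must be $\Omega(\delta^{-2}\min\{n,R/\delta\}/\log^{15}(1/\delta))$ in the worst case. In this regime, the better of the two upper bounds is therefore optimal for $L^1$ up to logarithmic factors. For exponentially small $\delta$ the required dimension reaches $2^{\Omega(\sqrt n)}$, although $n$ points on their own always embed isometrically in dimension $\binom n2$.

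## 1 Introduction

Consider a set $X$ of $n$ points in the Hamming cube, which are to be clustered around centers that are not yet known. We want to move the problem to a space of low dimension, keeping the distance from each data point to each possible center correct within a factor of $1\pm\delta$. Distances between two centers do not matter. A map with this property is called a terminal embedding, and the points of $X$ are its terminals. How many dimensions does it need?

The question comes from the work of Ostrovsky and Rabani [16], which builds on [8]. Their notion of distortion concerns a pair of sets and a range $[\ell,R\ell]$ of distances, and they use two kinds of maps. The first is a random linear map over $\mathbb{Z}_2$. Its dimension is logarithmic in $n$, but it handles only a finite set fixed in advance [16, Lemma 2].[^1] The second handles all distances from $n$ balls to the whole of $\mathbb{R}^d$, in dimension $\mathrm{poly}(n,d)$ [16, Lemma 4]. Bartal and Gottlieb [4] extend the first kind to $L^p$ for $1\le p\le2$.

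We show that the first map can be extended, nonlinearly, from $X$ to the whole space in dimension $O(R\delta^{-3}\log(n/\delta))$ (Theorem 2). It follows that for fixed $\delta$ and $R\ge2$ the optimal dimension of the second map is $\Theta(d+\log n)$ (Corollary 3). With real coordinates, dimension $O(n\delta^{-2}\log(n/\delta))$ preserves $L^1$ distances at all scales (Theorem 4). Our main result says that little more can be gained. For small $\delta$, $n\ge20\log^2(1/\delta)$, and $R\ge8$, some set of at most $n$ terminals in the cube requires $L^1$ dimension

$$\Omega\left(\frac{\min\{n,\ R/\delta,\ 2^{1/(32\delta)}\}}{\delta^{2}\log^{15}(1/\delta)}\right)$$

(Theorem 7). This matches the upper bounds up to logarithmic factors whenever the third term is not the smallest, as is the case for the parameters of [16]. The bound concerns embeddings, and is not a hardness result for clustering.

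Terminal embeddings were introduced under this name by Elkin, Filtser, and Neiman [7]. In Euclidean space they are well understood. Improving on Mahabadi, Makarychev, Makarychev, and Razenshteyn [13], Narayanan and Nelson [14] achieve the Johnson-Lindenstrauss dimension $O(\delta^{-2}\log n)$. Moreover, $n$ dimensions always suffice with no error. We are not aware of an earlier terminal embedding of $L^1$ into $L^1$ with error $\delta$ and dimension comparable to ours.

More is known about embedding $X$ alone into $L^1$. Ball [2] gives an isometry in dimension $\binom n2$, and Newman and Rabinovich [15] achieve error $\delta$ in dimension $O(n/\delta^2)$. Bounds of the latter type also hold for the linear span of $X$ [19, 18]. Brinkman and Charikar [6] prove a lower bound of $n^{\Omega(1/D^2)}$ for distortion $D$ (see also [11]). Andoni, Charikar, Neiman, and Nguyen [1] prove a lower bound of $n^{1-O(1/\log(1/\delta))}$ for error $\delta$ (see also [17]).

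These lower bounds apply to terminal embeddings, but they are sublinear, and no bound for $X$ alone can exceed $\binom n2$. Ours is $n/\delta^2$ up to logarithmic factors, for large $n$ and all $\delta$ between $2^{-\sqrt n/5}$ and $1/(32\log n)$. Thus in $L^1$, unlike in $L^2$, the terminal problem can be far harder than the ordinary one. For individual sets the two problems differ even at constant distortion. A set that is isometric to a subset of the line can need polynomial dimension for any fixed terminal distortion below $2$ (Theorem 9).

Our upper bounds use a separation argument, as do [13, 14], together with the contraction principle, as does [19]. The lower bound has two parts. We first build a block of $O(\log^2(1/\delta))$ terminals whose image must be spread over nearly $\delta^{-2}$ coordinates. Fourier methods give related bounds for approximating zonoids [5] and for subspace sketches [12]. Those problems provide two-sided estimates, whereas a terminal embedding provides only a one-sided estimate. We recover two-sided control on average, and then apply a test function with bounded high moments.

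The second part joins many blocks so that they must use mostly different coordinates. It adapts the diamond and recursive cycle arguments of [6, 1, 17], and uses a star, as in [10]. Since the opposite corners of the diamonds need not be terminals, the number of terminals stays proportional to the number of blocks, up to the size of one block.

[^1]: Lemma numbers refer to the July 2001 version of [16]. There $\delta=\sqrt\epsilon$, $R=\epsilon^{-3/2}$, and the dimension is stated as $O(\epsilon^{-1}\log n)$. The Chernoff bound in that proof should be applied to the expected image distance, which can be about $\epsilon^2$ times the dimension. It then gives $O(\epsilon^{-3}\log n)$. The running times remain polynomial for fixed $\epsilon$.

## 2 Low Dimensional Terminal Embeddings

Logarithms are to base $2$. We assume that $n\ge2$ and $0<\delta\le\frac12$. We write $\ell_1^m$ for $\mathbb{R}^m$ with the $L^1$ norm, and regard the Hamming cube as a subset of it.

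**Definition.** Let $X\subseteq P$, where $P$ is a subset of a normed space. A map $\varphi:P\to\ell_1^m$ is a *$\delta$-terminal embedding* for $X$ on an interval $I$ iff there is $\alpha>0$ such that

$$(1-\delta)\|x-y\|\le\alpha\|\varphi(x)-\varphi(y)\|_1\le(1+\delta)\|x-y\|$$

for all $x\in X$ and $y\in P$ with $\|x-y\|\in I$. For $I=[\ell,R\ell]$, it is *strong* iff the middle term is also less than $(1+\delta)\ell$ whenever $\|x-y\|<\ell$, and greater than $(1-\delta)R\ell$ whenever $\|x-y\|>R\ell$.

In the language of [16], a strong $\delta$-terminal embedding on $[\epsilon L,L/\sqrt\epsilon]$ is a map that is $(\delta,\epsilon,L)$-distorted on $(X,P)$. Our lower bounds do not assume that the embedding is strong.

**Notation.** A *cut system* on $X$ is a probability distribution over functions $\chi:X\to\{0,1\}$, together with a weight $a=a(\chi)>0$ for each function. Its distance is $\rho(x,z)=\mathbb{E}\,a|\chi(x)-\chi(z)|$. A *profile* of the system is a function on $X$ of the form

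$$p(x)=s+\mathbb{E}\,a|\chi(x)-q|,\qquad s\ge0,\quad q=q(\chi)\in[0,1].$$

By the triangle inequality,

$$|p(x)-p(z)|\le\rho(x,z),\qquad |p(x)-\rho(x,z)|\le p(z).\tag{1}$$

For $K\ge1$ and $\tau\ge0$, the system is *$(K,\tau)$-bounded* iff $a(\chi)\le K\max\{\rho(x,z),\tau\}$ whenever $\chi(x)\ne\chi(z)$. A sample $\chi_1,\dots,\chi_m$ defines a new system, with the uniform distribution and the same weights. We denote its expectation by $\widehat{\mathbb{E}}$ and its distance by $\hat\rho$.

Both upper bounds follow from the next lemma.

**Lemma 1.** There is an absolute constant $C$ with the following property. Consider a $(K,\tau)$-bounded cut system on $n$ points, and let $m\ge CK\delta^{-2}\log(n/\delta)$ and $\eta=\delta/32$. Then some sample of $m$ cuts satisfies:

1. $|\hat\rho(x,z)-\rho(x,z)|\le\eta\max\{\rho(x,z),\tau\}$ for all $x,z\in X$.
2. For every profile $p$, the sample has a profile $\hat p$ with $|\hat p(x)-p(x)|\le\delta\max\{p(x),\tau\}$ for all $x\in X$.

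**Proof.** Draw the cuts independently. By Chernoff bounds, property 1 fails with probability at most $2n^2e^{-\eta^2m/(3K)}$.

Let $z\in X$, and let $t>\tau/2$ be an integer power of $2$. Put

$$Y=\{x:\rho(x,z)\le2t/\eta\},\qquad D_x=\max\{\rho(x,z),t\},\qquad S=\{x\in Y:\chi(x)\ne\chi(z)\}.$$

Call $(z,t)$ *active* if some $x\in Y$ has $\rho(x,z)>\eta t$. There are $O(n^2\log(1/\eta))$ active pairs. For $\theta\ge0$, let $g_\theta(u)=\min\{u,2\theta-u\}$. This function is $1$-Lipschitz and vanishes at $0$. For $\mu\in\mathbb{R}^Y$, write $\mu(S)=\sum_{x\in S}\mu_x$. We claim that with positive probability property 1 holds and

$$\left|(\widehat{\mathbb{E}}-\mathbb{E})\,a\,g_\theta(\mu(S))\right|\le13\eta\tag{2}$$

for all active pairs, all $\theta\in[0,1/t]$, and all $\mu$ with $\sum_x|\mu_x|D_x\le1$.

Fix $z,t,\theta$, and let $Z$ be the supremum over $\mu$ of the left hand side of (2). Let $\Phi$ be convex and increasing, and let $\epsilon_j$ be independent random signs. We use two standard facts [9, Lemma 6.3 and Theorem 4.12]. Inside $\mathbb{E}\Phi(\sup|\cdot|)$, a centered empirical average can be replaced by twice the corresponding average with random signs. In the latter, $1$-Lipschitz functions that vanish at $0$ can be removed from the summands at the cost of another factor of $2$. We remove the functions $v\mapsto a(\chi_j)g_\theta(v/a(\chi_j))$, and then maximize over $\mu$. This gives

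$$\mathbb{E}\Phi(Z)\le\mathbb{E}\Phi\left(\frac4m\max_{x\in Y}\Big|\sum_{j}\epsilon_j\xi_j(x)\Big|\right),$$

where $\xi_j(x)$ is the value of $a\mathbf{1}[x\in S]/D_x$ at $\chi_j$.

We have $0\le\xi_j\le2K$ and $\mathbb{E}\xi_j\le1$. Hence $\mathbb{E}e^{\kappa\epsilon_j\xi_j}\le e^{2K\kappa^2}$ for $\kappa=\eta/(16K)$. Taking $\Phi(u)=e^{\kappa mu/4}$ gives $\Pr[Z>\eta]\le2ne^{-\eta^2m/(128K)}$.

Take a union bound over the active pairs and the multiples of $\eta^2/(nt)$ in $[0,1/t]$. For large $C$, some sample has property 1 and has $Z\le\eta$ in all these cases. For this sample, $\mathbb{E}\,a\mathbf{1}[S\ne\emptyset]\le2nt/\eta$ and $\widehat{\mathbb{E}}\,a\mathbf{1}[S\ne\emptyset]\le4nt/\eta$. Also, $|g_\theta-g_{\theta'}|\le2|\theta-\theta'|$. So rounding $\theta$ costs at most $12\eta$, and the claim follows.

Now let $p$ be a profile. Put $\tilde p=\max\{p,\tau\}$, and let $z$ minimize $p$. If $\tilde p(z)=0$, then $p=\rho(\cdot,z)$, and we take $\hat p=\hat\rho(\cdot,z)$. Otherwise, let $t$ be the power of $2$ with $t\le\tilde p(z)<2t$. By (1), $\rho(x,z)\le2p(x)$, so $D_x\le2\tilde p(x)$. We first find a profile $\hat p$ that has the required accuracy on $Y$.

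*Case 1:* $(z,t)$ is not active. Take $\hat p=p(z)+\hat\rho(\cdot,z)$. On $Y$, the error is at most $\rho(x,z)+\hat\rho(x,z)\le4\eta t\le\delta\tilde p(x)$.

*Case 2:* $(z,t)$ is active. The restrictions to $Y$ of the sample's profiles form a polyhedron, because $|\chi(x)-q|$ is affine in $q\in[0,1]$. If none is accurate enough, then separation gives $\mu\in\mathbb{R}^Y$, normalized by $\sum|\mu_x|D_x=1$, with

$$\inf_{\hat p}\sum_x\mu_x\hat p(x)>\sum_x\mu_xp(x)+\delta\sum_x|\mu_x|\tilde p(x)\ge\sum_x\mu_xp(x)+16\eta.$$

Since $s$ can be arbitrarily large, $\mu(Y)\ge0$. Put $\theta=\mu(Y)/2\le1/t$. Optimizing $q$ separately for each cut shows that the infimum equals $\widehat{\mathbb{E}}\,a\,g_\theta(\mu(S))$, and that $\sum\mu_xp(x)\ge\mathbb{E}\,a\,g_\theta(\mu(S))$. This contradicts (2).

Finally, let $x\notin Y$. As $z\in Y$, we have $\hat p(z)\le3t$. By (1) and property 1,

$$|\hat p(x)-p(x)|\le\hat p(z)+p(z)+\eta\rho(x,z)\le5t+\eta\rho(x,z)\le7\eta\,p(x).\qquad\blacksquare$$

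**A bounded range.** In $\mathbb{R}^d$ with the $L^1$ or $L^2$ norm, there is a measure on hyperplanes under which those that separate $x$ from $y$ have measure $\|x-y\|$. For $L^1$ use axis-parallel hyperplanes, and for $L^2$ use the measure invariant under rigid motions. Draw a Poisson process whose intensity is $1/a$ times this measure. Let $\chi(y)$ be the parity of the number of its hyperplanes that separate $y$ from the origin. On the cube, $\chi$ is a row of the random matrix of [8, 16]. For all $x,y$,

$$\mathbb{E}\,a|\chi(x)-\chi(y)|=\psi(\|x-y\|),\qquad\text{where }\psi(u)=\frac a2\left(1-e^{-2u/a}\right).$$

The function $\psi$ is increasing and $1$-Lipschitz, and $u(1-u/a)\le\psi(u)\le u$.

**Theorem 2.** Let $X$ be a set of $n$ points in $\mathbb{R}^d$ with the $L^1$ or $L^2$ norm, and let $\ell>0$ and $R\ge1$. Then $X$ has a strong $\delta$-terminal embedding on $[\ell,R\ell]$ into a Hamming cube of dimension $O(R\delta^{-3}\log(n/\delta))$.

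**Proof.** Put $\gamma=\delta/8$, $K=R/\gamma$, and $a=K\ell$. The restriction of $\chi$ to $X$, with constant weight $a$, is a $(K,\ell)$-bounded system. Apply Lemma 1 with accuracy $\gamma$. Map $x\in X$ to $(\chi_1(x),\dots,\chi_m(x))$, followed by $2m$ zeros.

For $y\notin X$, the function $p(x)=\psi(\|x-y\|)$ is a profile: take $q=\mathbb{E}[\chi(y)\mid\chi|_X]$. Let $\hat p$ be the profile given by the lemma, with parameters $s,q_1,\dots,q_m$. Notice that $s\le2a$. Map $y$ to $m$ independent bits with means $q_j$, followed by a string of $2m$ bits of which $\lfloor sm/a\rfloor$ are ones.

Scale distances by $\alpha=a/m$. The floor causes an error of at most $a/m\le\gamma\ell$. For each $x$, the random bits cause an error above $\gamma\max\{p(x),\ell\}$ with probability at most $2e^{-\gamma^2m/(6K)}<1/n$. Fix bits that work for all $x$. Then, for $x\in X$, $y\in\mathbb{R}^d$, and $u=\|x-y\|$,

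$$\big|\alpha\|\varphi(x)-\varphi(y)\|_1-\psi(u)\big|\le3\gamma\max\{\psi(u),\ell\}.\tag{3}$$

Now $\psi$ is increasing, and $(1-\gamma)u\le\psi(u)\le u$ for $u\le R\ell$. So (3) implies all three conditions of the definition, and it would do so even with $6\gamma$ in place of $3\gamma$. ■

**Corollary 3.** Let $U$ be a union of $n$ balls of radius $R\ell$ in $\mathbb{R}^d$ with the $L^1$ or $L^2$ norm, where $R\ge2$. Then $U$ has a strong $\delta$-terminal embedding on $[\ell,R\ell]$ into a Hamming cube of dimension $O(R\delta^{-3}(\log n+d\log(R/\delta)))$. Some such $U$ requires a cube of dimension at least $\log n+d\log R$.

**Proof.** Apply Theorem 2 to a $\gamma\ell$-net of $U$ of size at most $n(3R/\gamma)^d$. Precede the resulting map by moving each point of $U$ to a nearest net point. Distances change by at most $2\gamma\ell$, so (3) holds on $U\times\mathbb{R}^d$ with $6\gamma$ in place of $3\gamma$.

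Conversely, $n$ balls that are far apart contain at least $nR^d$ points at mutual distance at least $\ell$. These must have distinct images. ■

**All distances.** With real coordinates we can weight the cuts, and the restriction to a range becomes unnecessary.

**Theorem 4.** Every set $X$ of $n$ points in $\ell_1^d$ has a $\delta$-terminal embedding on $[0,\infty)$ into $\ell_1^{O(n\delta^{-2}\log(n/\delta))}$.

**Proof.** Each coordinate $i$ and real level $v$ define a cut $\mathbf{1}[x_i>v]$. For a nonconstant $\chi:X\to\{0,1\}$, let $w_\chi$ be the total length of the levels that induce $\chi$. Let $b_\chi$ be the smallest distance between two terminals separated by $\chi$. Put $K=\sum_\chi w_\chi/b_\chi$. Give $\chi$ probability $w_\chi/(Kb_\chi)$ and weight $Kb_\chi$. Then $\rho$ is the $L^1$ distance, and the system is $(K,0)$-bounded.

Each $b_\chi$ is attained by an edge of a fixed minimum spanning tree of $X$. The cuts charged to one edge contribute at most $1$ to $K$. Hence $K\le n-1$.

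For every $y$, the function $x\mapsto\|x-y\|_1$ is a profile. Here $q(\chi)$ is the average of $\mathbf{1}[y_i>v]$ over the levels that induce $\chi$, and $s$ collects the levels that are constant on $X$. Apply Lemma 1. Map a terminal $x$ to $\big((a(\chi_j)\chi_j(x)/m)_{j\le m},0\big)$. Map any other $y$ to $\big((a(\chi_j)q_j/m)_{j\le m},s\big)$, using the parameters of its profile $\hat p$. ■

## 3 Lower Bounds in the Hypercube

In this section $\delta$ is below a sufficiently small absolute constant. Put

$$r=\lceil\log(1/\delta)\rceil,\qquad k=8r^2,\qquad N=\left\lfloor\frac{1}{2^{21}k^5r\delta^2}\right\rfloor.$$

We write the cube with coordinates $\pm1$, and we measure Hamming distance in units of $N$ bits. We rescale the embedding so that $\alpha=1$ in these units.

**One block.** The terminals are read off from the following vectors.

**Lemma 5.** There are $\sigma^1,\dots,\sigma^N\in\{\pm1\}^k$ such that:

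1. Any two of them differ in more than $k/4$ and fewer than $3k/4$ positions.
2. No nonempty set of at most $2r$ of them has coordinatewise product $(1,\dots,1)$.
3. In each position, between $N/4$ and $3N/4$ of them equal $1$.

**Proof.** Choose the vectors independently and uniformly. The failure probabilities are at most $N^2e^{-k/8}$, $(N+1)^{2r}2^{-k}$, and $2ke^{-N/8}$. As $N\le4^r$, all three tend to $0$ with $\delta$. ■

Consider a cube with $2N$ coordinates, divided equally into a *block* and a *pad*. On the block, let $x_0=(1,\dots,1)$ and $x_i=(\sigma^1_i,\dots,\sigma^N_i)$ for $1\le i\le k$. The terminals are the $2k+2$ points that equal $\pm x_i$ on the block and $-1$ on the pad. We denote them by $\pm x_i$.

**Lemma 6.** Let $\varphi$ be a $\delta$-terminal embedding for these terminals on $[\frac14,2]$. For every set $F$ of at most $N/(24k)$ target coordinates,

$$\sum_{c\in F}|\varphi_c(x_0)-\varphi_c(-x_0)|\le\tfrac13.$$

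**Proof.** A *cut* is a pair $(c,v)$ of a target coordinate and a real level. It assigns to a point $y$ the side $e(y)=\operatorname{sign}(\varphi_c(y)-v)$. Under Lebesgue measure on the levels, the cuts that separate two points have measure equal to their image distance. For each cut put

$$e_i=\tfrac12(e(x_i)-e(-x_i))\in\{-1,0,1\},\qquad0\le i\le k.$$

A cut is *good* if all the $e_i$ are nonzero. It is *bad* if some, but not all, are nonzero.

*Step 1: few cuts are bad.* For $i\ge1$, consider the quadrilateral $x_0,x_i,-x_0,-x_i$. Its sides sum to $2$, and so do its diagonals. By property 3 of Lemma 5, all six lengths lie in $[\frac14,1]$. Thus in the image the sides exceed the diagonals by at most $4\delta$.

Every cut separates at least as many sides as diagonals. A cut that separates exactly one diagonal separates two sides. So the cuts for which exactly one of $e_0,e_i$ vanishes have measure at most $4\delta$. Summing over $i$, the bad cuts have measure at most $4k\delta$.

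The *type* of a good cut is $(e_0e_1,\dots,e_0e_k)\in\{\pm1\}^k$. Let $w(\sigma)$ be the measure of the good cuts of type $\sigma$. Then $\sum_\sigma w(\sigma)\le1+\delta$. Let $u$ be the uniform distribution on $\sigma^1,\dots,\sigma^N$.

*Step 2: $w$ and $u$ give nearly the same mass to a typical hyperplane.* For $\mu\in\{\pm1\}^k$ and $\mu_0\in\{-1,0,1\}$, put

$$\Delta_{\mu_0}(\mu)=\sum_\sigma(w(\sigma)-u(\sigma))\,|\mu_0+\langle\mu,\sigma\rangle|.$$

Let $y$ equal $+1$ on the pad, and let $y_j=\operatorname{sign}(\mu_0+\langle\mu,\sigma^j\rangle)$ on the block, with ties broken arbitrarily. The distances from $y$ to $x_i$ and to $-x_i$ lie in $[1,2]$ and sum to $3$. Moreover,

$$\sum_{i=0}^k\mu_i\big(\operatorname{dist}(y,-x_i)-\operatorname{dist}(y,x_i)\big)=\sum_\sigma u(\sigma)\,|\mu_0+\langle\mu,\sigma\rangle|.$$

Passing to image distances changes the left hand side by at most $3(k+1)\delta$. In the image, a cut contributes $e(y)\sum_i\mu_ie_i$ to that side. So the image value is at most

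$$\sum_\sigma w(\sigma)\,|\mu_0+\langle\mu,\sigma\rangle|+4k(k+1)\delta.$$

Therefore $\Delta_{\mu_0}(\mu)\ge-\eta$ for every $\mu$, where $\eta=5k^2\delta$.

Now let $\mu$ be uniformly random. The distribution of $\langle\mu,\sigma\rangle$ does not depend on $\sigma$, so $\mathbb{E}\Delta_{\mu_0}\le(k+1)\delta\le\eta$. Together with the pointwise lower bound, this gives $\mathbb{E}|\Delta_{\mu_0}|\le3\eta$.

For an even integer $z$, we have $|z+1|+|z-1|-2|z|=2\cdot\mathbf{1}[z=0]$. As $k$ is even, the function

$$G(\mu)=\sum_\sigma(w(\sigma)-u(\sigma))\,\mathbf{1}[\langle\mu,\sigma\rangle=0]$$

equals $\frac12(\Delta_1+\Delta_{-1}-2\Delta_0)$. Hence

$$\mathbb{E}|G|\le6\eta,\qquad|G|\le2.\tag{4}$$

*Step 3: a test function.* Say that $\sigma$ is *close* to $j$ if $\sigma$ and $\sigma^j$ differ in at most $k/8$ or in at least $7k/8$ positions. By property 1, each $\sigma$ is close to at most one $j$. The good cuts of one target coordinate have at most $2k+1$ types, since there are $2k+2$ terminals. Let $J$ be the set of all $j$ to which no type of a good cut from $F$ is close. Then $|J|\ge7N/8$.

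Let $\zeta=e^{\pi\sqrt{-1}/4}$, and put

$$T(\mu)=\sum_{j\in J}\zeta^{\langle\mu,\sigma^j\rangle}.$$

We have $\zeta^{-2\nu}=\zeta^{-2}\nu$ for $\nu=\pm1$. So if $\sigma$ and $\sigma^j$ differ exactly on the set $H$, then

$$\zeta^{\langle\mu,\sigma^j\rangle}=\zeta^{\langle\mu,\sigma\rangle}\,\zeta^{-2|H|}\prod_{i\in H}\mu_i\sigma_i.\tag{5}$$

Apply (5) with $\sigma=(1,\dots,1)$. It shows that $|T|$ is the modulus of a sum of the characters $\prod_{i:\sigma^j_i=-1}\mu_i$, for $j\in J$, with coefficients of modulus $1$. By property 2, a product of $2r$ of these characters has nonzero mean only if each index occurs an even number of times. Hence $\mathbb{E}|T|^{2r}\le(2rN)^r$. By Hölder's inequality, (4), and $3\eta\ge2^{-r}$,

$$|\mathbb{E}\,TG|\le\sqrt{2rN}\,(6\eta)^{1-\frac1{2r}}\,2^{\frac1{2r}}\le9\eta\sqrt{2rN}\le\frac\beta{16}.\tag{6}$$

Here $\beta=\binom k{k/2}2^{-k}\ge1/\sqrt{2k}$, and the last inequality holds by the choice of $N$.

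*Step 4: evaluating the test.* Put

$$\Gamma(\sigma,j)=\mathbb{E}\left[\mathbf{1}[\langle\mu,\sigma\rangle=0]\,\zeta^{\langle\mu,\sigma^j\rangle}\right].$$

Clearly $|\Gamma(\sigma,j)|\le\beta$ and $\Gamma(\sigma^j,j)=\beta$. By (5), $|\Gamma(\sigma,j)|$ is the absolute value of the Fourier coefficient at $H$ of the function $\nu\mapsto\mathbf{1}[\sum_i\nu_i=0]$ on $\{\pm1\}^k$. This function is symmetric, so Parseval's identity bounds the coefficient by $\binom k{|H|}^{-1/2}$. If $\sigma$ is not close to $j$, it follows that

$$|\Gamma(\sigma,j)|\le\binom k{k/8}^{-1/2}\le2^{-3r^2/2}\le\frac{\beta}{48N}.$$

Now expand

$$\mathbb{E}\,TG=\sum_\sigma w(\sigma)\sum_{j\in J}\Gamma(\sigma,j)-\sum_\sigma u(\sigma)\sum_{j\in J}\Gamma(\sigma,j).$$

The second double sum has real part at least $\frac78\beta-\frac1{48}\beta$. Let $W$ be the measure of the good cuts whose coordinate is outside $F$. Only these cuts can have a type close to some $j\in J$, and each is close to at most one. So the first double sum has modulus at most $\beta W+\frac2{48}\beta$. By (6),

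$$W\ge\tfrac78-\tfrac3{48}-\tfrac1{16}=\tfrac34.$$

Every good cut separates $x_0$ from $-x_0$. The coordinates in $F$ therefore contribute at most $1+\delta-\frac34\le\frac13$ to their image distance. ■

**Many blocks.** Let $A\ge1$, and let $B$ be a power of $2$. Consider a cube with one pad and $AB$ blocks, indexed by $(a,b)$ with $1\le a\le A$ and $1\le b\le B$. The terminals of block $(a,b)$ equal $+1$ on the blocks $(a,1),\dots,(a,b-1)$, equal $\pm x_i$ on the block $(a,b)$, and equal $-1$ elsewhere. There are at most $AB(2k+2)$ terminals.

Let $z_{a,b}$ be the terminal that equals $+1$ exactly on the blocks $(a,1),\dots,(a,b)$. The points $z_{a,b}$ form a star with $A$ arms of length $B$. Its center is the point $z_{a,0}$, which is the same for all $a$.

**Theorem 7.** There is $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$, $n\ge20\log^2(1/\delta)$, and $R\ge8$. There are $\ell>0$ and a set of at most $n$ points in a Hamming cube such that every $\delta$-terminal embedding for this set on $[\ell,R\ell]$, from the cube into $\ell_1^m$, has

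$$m=\Omega\left(\frac{\min\{n,\ R/\delta,\ 2^{1/(32\delta)}\}}{\delta^2\log^{15}(1/\delta)}\right).$$

**Proof.** Put $n_0=\lfloor n/(2k+2)\rfloor\ge1$. Let $B$ be the largest power of $2$ not exceeding $\min\{n_0,R/8,2^{1/(32\delta)}\}$. Let $A=\min\{\lfloor n_0/B\rfloor,\lfloor1/(16\delta)\rfloor\}$. Then

$$AB=\Omega\left(\min\{n/k,\ R/\delta,\ 2^{1/(32\delta)}\}\right).\tag{7}$$

Use the terminals above, with $\ell=\frac14$. The range contains $[\frac14,2B]$, which includes every distance used below. We assign each target coordinate to at most two blocks, so that most of the length of the star lies on assigned coordinates.

First we assign coordinates to arms. Put $U_a=\varphi(z_{a,B})-\varphi(z_{a,0})$. For $a\ne a'$,

$$\|U_a\|_1+\|U_{a'}\|_1-\|U_a-U_{a'}\|_1\le4\delta B.$$

The left hand side is twice the sum of $\min\{|U_a(c)|,|U_{a'}(c)|\}$ over the coordinates $c$ where the two signs agree. For each $c$ and each sign, assign $c$ to an arm that maximizes $|U_a(c)|$ among the arms with that sign, if there are any. The sum of $|U_a(c)|$ over the unassigned pairs $(a,c)$ is at most $\binom A2\cdot2\delta B$. So the sum over the assigned pairs is at least $AB(1-\delta-A\delta)$.

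Next fix an arm $a$. For a dyadic interval $I=\{b+1,\dots,b'\}$, put $V_I=\varphi(z_{a,b'})-\varphi(z_{a,b})$. Suppose that $|I|\ge2$, let $I_1,I_2$ be its halves, and let $z$ be the terminal midway between $z_{a,b}$ and $z_{a,b'}$. Obtain $y_I$ from $z_{a,b}$ by changing the blocks of $I_2$ to $+1$. The quadrilateral $z_{a,b},z,z_{a,b'},y_I$ has sides $|I|/2$ and diagonals $|I|$. Each of these six pairs contains a terminal.

For all real $f,g,h,y$,

$$\min\{|g-f|,|h-g|\}\le\big(|g-f|+|h-g|-|h-f|\big)+\big(|y-f|+|y-h|-|y-g|\big).$$

Indeed, if $g$ is between $f$ and $h$, then the first bracket is $0$. Also, $g$ is then between $y$ and one of $f,h$, so the second bracket is at least the minimum. Otherwise, the first bracket is twice the minimum, and the second is at least minus the minimum. Apply this inequality to the image of the quadrilateral, and sum over the coordinates:

$$\sum_c\min\{|V_{I_1}(c)|,|V_{I_2}(c)|\}\le4\delta|I|.\tag{8}$$

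For each coordinate $c$ assigned to the arm, start at $I=\{1,\dots,B\}$ and repeatedly pass to a half with the larger value of $|V(c)|$. Assign $c$ to the block at which this process ends. One step decreases $|V(c)|$ by at most $\min\{|V_{I_1}(c)|,|V_{I_2}(c)|\}$. By (8), the total decrease in the arm is at most $4\delta B\log B$.

Let $F_{a,b}$ be the set of coordinates assigned to block $(a,b)$. We have shown that

$$\sum_{a,b}\ \sum_{c\in F_{a,b}}|\varphi_c(z_{a,b})-\varphi_c(z_{a,b-1})|\ge AB(1-\delta-A\delta-4\delta\log B)\ge\tfrac34AB.$$

Each block contributes at most $1+\delta\le\frac43$. Each block and the pad span a copy of the cube of Lemma 6, in which $z_{a,b}$ and $z_{a,b-1}$ are $x_0$ and $-x_0$. So a block with $|F_{a,b}|\le N/(24k)$ contributes at most $\frac13$. Therefore at least $AB/3$ blocks have $|F_{a,b}|>N/(24k)$.

No coordinate is assigned more than twice, so $m\ge ABN/(144k)$. The theorem follows from (7), $k=\Theta(r^2)$, and $N=\Theta(\delta^{-2}r^{-11})$. ■

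Combining Theorems 2, 4, and 7 gives the following.

**Corollary 8.** Let $\delta\le\delta_0$, $n\ge20\log^2(1/\delta)$, and $R\ge8$. Suppose that $\min\{n,R/\delta\}\le2^{1/(32\delta)}$. Then the worst case $L^1$ dimension of a $\delta$-terminal embedding of $n$ points of $L^1$, on a range of ratio $R$, is

$$\delta^{-2}\min\{n,R/\delta\},$$

up to a factor of $O(\log(n/\delta))$ above and a factor of $O(\log^{15}(1/\delta))$ below. If $n\le2^{1/(32\delta)}$, the dimension needed for all distances is $n/\delta^2$, up to the same factors. ■

For the parameters of [16], namely $\delta=\sqrt\epsilon$ and $R=\epsilon^{-3/2}$, the supposition holds for every small $\epsilon$. The dimension is then $\epsilon^{-1}\min\{n,\epsilon^{-2}\}$, up to logarithmic factors. Once $n\ge\epsilon^{-2}$, Theorem 2 attains this with a Hamming cube as the target.

## 4 Constant Distortion

For fixed $\delta$, the bound of Theorem 7 stops growing with $n$, and we do not determine the optimal dimension in that regime. However, one arm of the star already separates terminal embeddings from ordinary ones.

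Let $B=2^L$, and let $z_b=1^b0^{B-b}\in\{0,1\}^B$ for $0\le b\le B$. These points are isometric to a subset of the line. They also have a terminal embedding into $\ell_1^2$ with distortion $3$, by the method of [7]: map each point to the index of a nearest terminal and the distance to that terminal. Below distortion $2$, the uniform convexity argument of Lee and Naor [11] applies.

**Theorem 9.** Let $1\le D<2$ and $m\ge3$. Suppose that $\varphi:\{0,1\}^B\to\ell_1^m$ satisfies

$$\|z_b-y\|_1\le\|\varphi(z_b)-\varphi(y)\|_1\le D\|z_b-y\|_1$$

for all $b$ and $y$. Then $m\ge B^{(2-D)^2/21}$.

**Proof.** Define $V_I$ and $y_I$ as in the proof of Theorem 7, with blocks of one bit. The image of $y_I$ is at distance at least $|I|$ from the image of the midpoint of $I$. It is at distance at most $D|I|/2$ from the image of each endpoint. Hence $\|V_{I_1}-V_{I_2}\|_1\ge(2-D)|I|$.

Put $p=1+1/\ln m$, so that $\|v\|_1/e\le\|v\|_p\le\|v\|_1$ on $\mathbb{R}^m$. For $1<p\le2$, we have [3]

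$$\tfrac12\left(\|v+w\|_p^2+\|v-w\|_p^2\right)\ge\|v\|_p^2+(p-1)\|w\|_p^2.$$

Take $v=V_I/|I|$ and $w=(V_{I_1}-V_{I_2})/|I|$. The average of $\|V_I\|_p^2/|I|^2$ over a dyadic level then increases by at least $(2-D)^2/(e^2\ln m)$ from each level to the next. At the last level it is at most $4$. Therefore $\ln m\ge(2-D)^2L/(4e^2)$, which gives the claim. ■
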